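# Asymptotically Optimum Rewritable Perfect Steganography of Scalar Memoryless Sources under Quadratic and Related Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect universal steganography of finite memoryless sources with a passive warden is studied when the hidden message is overwritten: each information-carrying signal becomes the next host, and distortion is always measured from the original host. The optimum embedding rate is determined to within $O((\log n)/n)$ for hosts of length $n$ in two cases. The first is an average constraint with a distortion of negative type. The second is a maximum constraint with a convex difference distortion on the real line or with a tree metric. Scalar squared error and Hamming distance belong to both cases. In both, a single overwriting costs asymptotically as much rate as infinitely many, and the optimum is the rate of partitioned permutation coding with a host-dependent partitioning. This rate is shown, nonconstructively, to be attainable with exact perfection and with neither a key nor a side channel. For integer hosts and squared error, bounds in terms of two theta functions are obtained which are tight for slowly varying histograms. For vector-valued symbols the result for the maximum constraint is shown to fail.

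## I. Introduction

A perfect steganographic encoder hides a message in a host signal without altering the probability distribution of that signal. Its output is therefore a legitimate host in its own right. Someone who holds only this output can embed a new message in it, the next holder can do the same, and the marginal distribution of each version is that of an innocent signal. What may deteriorate is the resemblance to the original host. We call the distortion between the original host and a later version the *drift*.

Balado and Haughton [1] proposed partitioned permutation coding to control the distortion of perfect universal steganography. The positions of the host are divided into partitions, and the message selects a rearrangement within each of them. They computed the average and the maximum squared error of this method. For integer hosts and average squared error $D$ per element, they bounded its rate by

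$$\rho_u=\tfrac12\log\big(2\pi e\,(D/2+1/12)\big).\tag{1}$$

For a single embedding the method is not optimum, since the capacity found by Wang and Moulin [2] can exceed (1) by almost half a bit. However, it has a feature that a single embedding does not reward. The permutations that respect a partitioning form a group, so reusing the partitioning never accumulates distortion.

This suggests a first question: what is the best rate of a code that is to be overwritten under a drift constraint, and does partitioned permutation coding attain it? A second question was raised in [1]. A good partitioning depends on the host, which the decoder does not know, and the remedy adopted there is to use only partitionings induced by the symbol values. How much rate must really be given up for the decoder to be blind?

We answer both questions for average drift with distortions of negative type, and for maximum drift with convex difference distortions on the line or tree metrics. In these cases no histogram-preserving code, keyed or not, that is overwritten even once can asymptotically outperform the best host-dependent partitioning. Moreover, blindness and exact perfection together cost only $O(\log n)$ bits. The result for maximum drift rests on an isodiametric inequality for permutation codes, which also yields the exponential size of the largest subsets of $\mathbb Z^n$ with a given Euclidean diameter of order $\sqrt n$.

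Section II fixes the setting and Section III discusses earlier work. Section IV states the main result, whose converse and direct parts are proved in Sections V and VI. Section VII evaluates it for integer hosts and gives a counterexample for vector-valued hosts. Section VIII contains numerical values, and Section IX concludes.

## II. Preliminaries

*a) Notation:* Boldface letters are vectors and calligraphic letters are sets. Logarithms are base 2, except for $\ln$, and $h(\cdot)$ is the binary entropy function. The alphabet $\mathcal V$ has $q$ elements. The host has length $n\ge2$ and type $P$, so its histogram is $nP$. The set of its rearrangements, that is, its permutation code, is $\mathcal T$.

The distortion $s:\mathcal V^2\to[0,\infty)$ is symmetric, vanishes on the diagonal, and has largest value $s_0$. For vectors, $s(\mathbf x,\mathbf y)\triangleq\frac1n\sum_i s(x_i,y_i)$. Given two probability mass functions (pmfs) $Q,Q'$, both on $\mathcal V$ or both on $\mathcal V^n$, and $A\sim Q$, $B\sim Q'$, we define:

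- $s_{\rm av}(Q,Q')$, the value of $\mathrm E\,s(A,B)$ when $A$ and $B$ are independent;
- $s_{\max}(Q,Q')$, the maximum of $\mathrm E\,s(A,B)$ over all couplings of $Q$ and $Q'$.

The subscript $\star$ stands for either "av" or "max", and $s_\star(Q)\triangleq s_\star(Q,Q)$.

A function $f$ of pmfs is extended to nonnegative vectors $\mathbf h$ with sum $|\mathbf h|$ by $f[\mathbf h]\triangleq|\mathbf h|\,f(\mathbf h/|\mathbf h|)$ and $f[\mathbf 0]=0$. If $f$ is concave and nonnegative, this extension is superadditive, and hence nondecreasing in each entry.

*b) Setting:* Given its histogram, the output of any memoryless source is uniform on $\mathcal T$. We therefore take the host $\mathbf X_0$ to be uniform on $\mathcal T$. As in [1], a universal scheme consists of one code for each histogram.

A *code* has an encoder $e_K:\mathcal T\times\{1,\dots,r\}\to\mathcal T$ and a decoder $d_K$ such that $d_K(e_K(\mathbf x,m))=m$ always. The discrete key $K$ is independent of the host, and the encoder may use fresh private randomness each time. The embedding rate is $\rho=\frac1n\log r$. Successive *generations* are

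$$\mathbf X_t=e_K(\mathbf X_{t-1},M_t),\qquad t=1,2,\dots,$$

where the messages $M_t$ are uniform and independent of each other, of the host and of the key. The code is *perfect* if every $\mathbf X_t$ is uniform on $\mathcal T$. A deterministic keyless code is *idempotent* if $e(e(\mathbf x,m),m')=e(\mathbf x,m')$.

The *average drift* is $\Delta^{(t)}_{\rm av}\triangleq\mathrm E\,s(\mathbf X_0,\mathbf X_t)$. The *maximum drift* $\Delta^{(t)}_{\max}$ is the largest value that $s(\mathbf X_0,\mathbf X_t)$ takes with positive probability. We denote by $\rho^{(k)}_\star(n,P,D)$ the largest rate of a code with $\Delta_\star^{(t)}\le D$ for all $t\le k$, where $k=\infty$ is allowed. Perfection is not required in this definition, but the codes we construct will be perfect.

*c) Distortion measures:* We use three classes.

- **(N)** *Negative type:* $\sum_{u,v}c_uc_v\,s(u,v)\le0$ whenever $\sum_vc_v=0$. Examples are squared Euclidean distance in any dimension, absolute error, and Hamming distance.
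- **(L)** *Convex on the line:* $\mathcal V\subset\mathbb R$ and $s(u,v)=\varphi(u-v)$, with $\varphi$ convex and even. An example is $|u-v|^\gamma$ with $\gamma\ge1$.
- **(T)** *Tree metric:* $s(a,a')+s(b,b')\le\max\{s(a,b)+s(a',b'),\ s(a,b')+s(a',b)\}$ for all $a,a',b,b'$. An example is Hamming distance.

The function $Q\mapsto s_{\max}(Q)$ is always concave, because couplings can be mixed. The function $Q\mapsto s_{\rm av}(Q)$ is concave under (N).

## III. Prior Work and Problem History

Perfect steganography was defined by Cachin [3], and a universal scheme without distortion constraints was given by Ryabko and Ryabko [4]. For one embedding under a distortion constraint, with a key and vanishing error probability, the capacity is [2, Proposition 3]

$$C_1(P,D)=\max\{H(Y|X):\ X\sim P,\ Y\sim P,\ \mathrm E\,s(X,Y)\le D\}.\tag{2}$$

See also Comesaña and Pérez-González [5]. The constraint in [2] holds almost surely, so for one embedding there is no gap between average and maximum distortion. Balado and Haughton [1] showed that the rate of a partitioning is asymptotically a conditional entropy, and noted an analogy between its optimization and the Gel'fand–Pinsker problem. We identify a problem which that optimization solves.

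Repeated writing is the subject of the write-efficient memories of Ahlswede and Zhang [6], but there the cost is charged between consecutive states. In reversible embedding, studied by Willems and Kalker [7], the host is wholly or partly restored from the marked signal. Our inequality (7) is an instance of the entropy balance behind their results. The factor of two in (1) is also familiar from posterior sampling in the rate-distortion-perception trade-off [8]. We know of no earlier capacity result under a drift constraint.

On the combinatorial side, sets with small average internal distance were studied asymptotically for general additive costs by Ahlswede and Althöfer [9]. The average case of Property 2 below is an elementary relative of their result. The largest sets of given *maximum* distance were determined in Hamming spaces by Kleitman [10] and by Ahlswede and Khachatrian [11], whose complete intersection theorem also settles binary type classes. There are exact results for Manhattan grids [12], [13] and, recently, for the root lattice $A_3$ [14]. Where they apply, these theorems are finer than ours. Property 2 is sharp only in the exponent, but it covers pairs of sets, every type, and every distortion in (L) or (T), including squared error.

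Finally, we borrow several tools: Marton's sequential coupling and transportation inequality [15], Ahlswede's covering by random permutations [16], the expansion argument of Babai and Szegedy [17], and Shannon's code for the pentagon [18].

## IV. Permutation Codes as Rewritable Codes

### A. Rate and drift of a partitioning

Split the positions of a host into partitions with histograms $\mathbf h_1,\dots,\mathbf h_p$. Let $\mathcal O\subseteq\mathcal T$ be the *orbit* of the host, that is, the set of vectors obtained by rearranging within partitions. The usual bounds on multinomial coefficients give

$$\sum_jH[\mathbf h_j]-p'q\log(n+1)\ \le\ \log|\mathcal O|\ \le\ \sum_jH[\mathbf h_j],\tag{3}$$

where $p'$ counts the partitions with more than one position.

The average and the maximum distortion from any fixed element of $\mathcal O$ to the elements of $\mathcal O$ are

$$\frac1n\sum_js_{\rm av}[\mathbf h_j]\qquad\text{and}\qquad\frac1n\sum_js_{\max}[\mathbf h_j].\tag{4}$$

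For the second expression, observe that the possible joint histograms on partition $j$ are the nonnegative integer matrices with both marginals $\mathbf h_j$, and that transportation polytopes with integer marginals have integer vertices. For squared error, (4) gives the two watermark powers of [1], per element.

Optimizing over partitionings thus leads to

$$C_\star(P,D)\triangleq\max\Big\{\sum_j\lambda_jH(Q_j):\ \sum_j\lambda_jQ_j=P,\ \ \sum_j\lambda_js_\star(Q_j)\le D\Big\},\tag{5}$$

where the maximum is over finite mixtures of pmfs. Equivalently, we maximize $H(X|U)$ subject to $X\sim P$ and $\mathrm E\,s_\star(P_{X|U})\le D$.

The points $(Q,H(Q),s_\star(Q))$ form a compact subset of an affine space of dimension $q+1$. By Carathéodory's theorem the maximum is attained with at most $q+2$ terms. Mixing two mixtures shows that $C_\star$ is jointly concave in $(P,D)$, and it is nondecreasing in $D$. By (3) and (4), no partitioning with distortion at most $D$ has rate above $C_\star(P,D)$.

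### B. Optimum embedding rate

Our main result is that (5) governs all rewritable codes.

**Property 1 (Optimum rewritable rate).** *Assume that $\star={\rm av}$ and $s$ satisfies (N), or that $\star=\max$ and $s$ satisfies (L) or (T). For every $D>0$ there is a constant $\kappa$, depending only on $\mathcal V$, $s$ and $D$, such that for all $n\ge2$, all types $P$, and all $2\le k\le\infty$,*

$$C_\star(P,D)-\kappa\,\frac{\log n}{n}\ \le\ \rho^{(k)}_\star(n,P,D)\ \le\ C_\star(P,D).$$

*The lower bound is achieved by a deterministic, keyless, perfect and idempotent code. The upper bound uses only the constraint $\Delta_\star^{(2)}\le D$.*

## V. Drift after Two Generations

The converse rests on the following inequality, which we prove first for $n=1$ and then in general.

**Property 2 (Isodiametric inequality).** *Under the assumptions on $\star$ and $s$ in Property 1, let $\mu,\nu$ be pmfs on $\mathcal V^n$, $n\ge1$, and let $P$ be the average of their $2n$ one-dimensional marginals. Then*

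$$H(\mu)+H(\nu)\le 2n\,C_\star\big(P,\,s_\star(\mu,\nu)\big).\tag{6}$$

*In particular, under (L) or (T), if $\mathcal A,\mathcal B\subseteq\mathcal T$ and $s(\mathbf a,\mathbf b)\le D$ for all $\mathbf a\in\mathcal A$ and $\mathbf b\in\mathcal B$, then $|\mathcal A||\mathcal B|\le2^{2nC_{\max}(P,D)}$.*

### A. Single symbols

Let $Q,Q'$ be pmfs on $\mathcal V$. We must write $(Q+Q')/2$ as a mixture with mean entropy at least $(H(Q)+H(Q'))/2$ and with mean $s_\star$ at most $s_\star(Q,Q')$.

*1) Negative type:* Applying (N) to $Q-Q'$ gives $s_{\rm av}(Q)+s_{\rm av}(Q')\le2s_{\rm av}(Q,Q')$. Hence the mixture with components $Q$ and $Q'$ suffices.

*2) Tree metrics:* Let $(A_1,A_2)$ and $(B_1,B_2)$ be independent pairs attaining $s_{\max}(Q)$ and $s_{\max}(Q')$. By (T) there is a permutation $\pi$ of $\{1,2\}$, depending on the four symbols, such that

$$s(A_1,A_2)+s(B_1,B_2)\le s(A_1,B_{\pi(1)})+s(A_2,B_{\pi(2)}).$$

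Let $J$ be uniform on $\{1,2\}$ and independent of the four symbols. Then $\pi(J)$ is also uniform and independent of them, so $(A_J,B_{\pi(J)})$ is a coupling of $Q$ and $Q'$. Taking expectations gives $s_{\max}(Q)+s_{\max}(Q')\le2s_{\max}(Q,Q')$, and the same mixture suffices.

*3) Convex distortions on the line:* Here that mixture may fail. For squared error, with $Q$ concentrated at $0$ and $Q'$ uniform on $\{\pm1\}$, we have $s_{\max}(Q,Q')=1$ but $s_{\max}(Q')=4$. We will instead join the lower part of each pmf to the upper part of the other.

Call a coupling *antitone* if $(a-a')(b-b')\le0$ for any two pairs $(a,b)$, $(a',b')$ in its support. Two pmfs on the line have exactly one antitone coupling, and for convex $\varphi$ it maximizes $\mathrm E\,\varphi(A-B)$ [19].

Let $(A,B)$ be the antitone coupling of $Q$ and $Q'$. The intervals $[\min(a,b),\max(a,b)]$ given by its support intersect pairwise, since two disjoint ones would violate antitonicity. Their largest left endpoint $v_0$ therefore satisfies

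$$\min(A,B)\le v_0\le\max(A,B)\quad\text{almost surely}.$$

Let $J$ be uniform on $\{1,2\}$ and independent of $(A,B)$. Put $(X,X')=(A,B)$ if $J=1$, and $(X,X')=(B,A)$ if $J=2$. Then $X\sim(Q+Q')/2$ and $H(X|J)=(H(Q)+H(Q'))/2$.

Next put $U=1$ if $A<B$ and $U=2$ if $A>B$. If $A=B$, in which case both equal $v_0$, draw $U\in\{1,2\}$ with an independent coin whose bias is chosen below.

We first compute the distortion. Given $U=1$, the support of $(X,X')$ consists of pairs $(a,b)$ in the support of $(A,B)$ with $a\le v_0\le b$, together with their mirror images. Two original pairs are antitone, and so are two mirror images. An original $(a,b)$ and a mirror image $(b',a')$ are also antitone, because $a\le v_0\le b'$ and $b\ge v_0\ge a'$. Thus, given $U=1$, the pair $(X,X')$ is the antitone coupling of $P_{X|U=1}$ with itself. The case $U=2$ is symmetric, and so

$$\mathrm E\,s_{\max}(P_{X|U})=\mathrm E\,s(X,X')=s_{\max}(Q,Q').$$

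We now compare entropies. When $X<v_0$ we have $U=J$, and when $X>v_0$ we have $U=3-J$. Hence $H(U|X=v)=H(J|X=v)$ for $v\ne v_0$. To deal with $v_0$, let

$$\gamma\triangleq\max_j\Pr\{X=v_0,J=j\}=\tfrac12\max\{Q(v_0),Q'(v_0)\}.$$

By antitonicity, the events $\{A=v_0<B\}$ and $\{A<v_0=B\}$ cannot both have positive probability. Therefore

$$\Pr\{X=v_0,A<B\}=\tfrac12\big(\Pr\{A=v_0<B\}+\Pr\{A<v_0=B\}\big)\le\gamma,$$

and likewise $\Pr\{X=v_0,A>B\}\le\gamma$. Since also $\Pr\{X=v_0\}\le2\gamma$, the coin can divide the probability of $\{A=B\}$ so that $\Pr\{X=v_0,U=u\}\le\gamma$ for both values of $u$.

With this choice $U$ is at least as balanced as $J$ given $X=v_0$, so $H(U|X)\ge H(J|X)$. As $H(U)\le1=H(J)$, we get $I(X;U)\le I(X;J)$. This says that $H(X|U)\ge H(X|J)$, and so $U$ defines the required mixture.

### B. Sequences

For $\star={\rm av}$, let $\mu_i,\nu_i$ be the marginals. Then $H(\mu)+H(\nu)\le\sum_i(H(\mu_i)+H(\nu_i))$ and $s_{\rm av}(\mu,\nu)=\frac1n\sum_is_{\rm av}(\mu_i,\nu_i)$. Inequality (6) follows from the case $n=1$ and the joint concavity of $C_{\rm av}$.

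For $\star=\max$, we build $\mathbf A$ and $\mathbf B$ one position at a time, as in [15]. Let $Q_i$ be the conditional pmf under $\mu$ of the $i$-th symbol given the prefix $A_1,\dots,A_{i-1}$. Define $Q_i'$ in the same way from $\nu$ and $B_1,\dots,B_{i-1}$. Given both prefixes, draw $(A_i,B_i)$ from a coupling that attains $s_{\max}(Q_i,Q_i')$. Then $\mathbf A\sim\mu$ and $\mathbf B\sim\nu$. The chain rule, the case $n=1$, and joint concavity give

$$\begin{aligned}H(\mu)+H(\nu)&=\sum_i\mathrm E\{H(Q_i)+H(Q_i')\}\\&\le2\sum_i\mathrm E\,C_{\max}\Big(\frac{Q_i+Q_i'}2,\,s_{\max}(Q_i,Q_i')\Big)\\&\le2n\,C_{\max}\big(P,\,\mathrm E\,s(\mathbf A,\mathbf B)\big).\end{aligned}$$

Since $\mathrm E\,s(\mathbf A,\mathbf B)\le s_{\max}(\mu,\nu)$, this proves (6). The statement about sets follows by taking $\mu$ and $\nu$ uniform.

### C. Rate-distortion bound

Consider any code with $\Delta_\star^{(2)}\le D$. Since $M_t$ is a function of $(K,\mathbf X_t)$ and is independent of $(K,\mathbf X_{t-1})$, we have $H(\mathbf X_t|\mathbf X_{t-1},K)\ge\log r$ for $t=1,2$.

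The same uncertainty is present backwards in time. Histogram preservation gives $H(\mathbf X_1|K)\le\log|\mathcal T|=H(\mathbf X_0|K)$, so that

$$H(\mathbf X_0|\mathbf X_1,K)=H(\mathbf X_0|K)+H(\mathbf X_1|\mathbf X_0,K)-H(\mathbf X_1|K)\ge\log r.\tag{7}$$

In other words, the second writer cannot undo the first.

Let $S=(K,\mathbf X_1)$, and let $\mu_S$ and $\nu_S$ be the conditional pmfs of $\mathbf X_0$ and $\mathbf X_2$ given $S$. Both are supported on $\mathcal T$, and $\mathbf X_0,\mathbf X_2$ are conditionally independent given $S$. Hence $\mathrm E\,s_{\rm av}(\mu_S,\nu_S)=\Delta^{(2)}_{\rm av}$. Also $s_{\max}(\mu_S,\nu_S)\le\Delta_{\max}^{(2)}$, because every pair from the two supports occurs with positive probability. By (6) and concavity,

$$2\log r\le\mathrm E\{H(\mu_S)+H(\nu_S)\}\le2n\,C_\star(P,D).$$

This is the upper bound in Property 1. If the two writers use different codes, the same argument bounds the mean of their two rates.

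## VI. Drift Control

Suppose that $\mathcal T$ is divided into *cells* of exactly $r$ elements each. Let $e(\mathbf x,m)$ be the $m$-th element, in lexicographic order, of the cell that contains $\mathbf x$, and let $d(\mathbf y)$ be the rank of $\mathbf y$ in its cell. This code is keyless and idempotent, and its decoder is blind. For every $t\ge1$, the vectors $\mathbf X_0$ and $\mathbf X_t$ are independent and uniform given their common cell. In particular the code is perfect.

Permuted copies of a good orbit need not tile $\mathcal T$. We show next that allowing one transposition removes this obstacle at a polynomial cost in size.

### A. Cells of equal size

For $\mathcal E\subseteq\mathcal T$, let $\mathcal E^+$ be the set of vectors obtained from elements of $\mathcal E$ by at most one transposition of positions. A *copy* of $\mathcal E$ is its image under a permutation of the positions. It is shown in the Appendix that

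$$|\mathcal E^+|\ge|\mathcal E|+\frac1{2n}\min\{|\mathcal E|,|\mathcal T\setminus\mathcal E|\}.\tag{8}$$

**Property 3 (Exact tiling).** *For every nonempty $\mathcal A\subseteq\mathcal T$, the set $\mathcal T$ can be divided into cells of a common size $r\ge|\mathcal A|/(12n^4\ln 2q)$, each of them contained in $\mathcal A_j^+$ for some copy $\mathcal A_j$ of $\mathcal A$.*

To prove this, let $L_0=12n^3\ln2q$. If $|\mathcal A|<L_0$, singleton cells suffice. Otherwise let $r$ be the largest divisor of $|\mathcal T|$ not exceeding $|\mathcal A|/L_0$. Since $|\mathcal T|$ divides $n!$, the integer $|\mathcal T|/r>1$ has a prime factor not exceeding $n$. The maximality of $r$ then gives $nr>|\mathcal A|/L_0$, as required.

Let $N=|\mathcal T|/r$ and $L=|\mathcal A|/r\ge L_0$. Draw copies $\mathcal A_1,\dots,\mathcal A_N$ using independent uniform permutations. The number $c(\mathbf y)$ of copies that contain a given $\mathbf y\in\mathcal T$ is binomial with mean $L$. By Chernoff's bound,

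$$\Pr\{|c(\mathbf y)-L|>L/(2n)\}\le2e^{-L/(12n^2)}\le2(2q)^{-n}.$$

As $|\mathcal T|\le q^n$ and $n\ge2$, we can fix the copies so that $|c(\mathbf y)/L-1|\le1/(2n)$ for every $\mathbf y$.

The numbers $c(\mathbf y)/L-1$ add up to zero over $\mathcal T$. Their sum over any set $\mathcal E$ is therefore at most $\frac1{2n}\min\{|\mathcal E|,|\mathcal T\setminus\mathcal E|\}$. Now take any $\mathcal J\subseteq\{1,\dots,N\}$ and let $\mathcal E=\bigcup_{j\in\mathcal J}\mathcal A_j$. Using (8),

$$r|\mathcal J|=\frac{|\mathcal J||\mathcal A|}L\le\sum_{\mathbf y\in\mathcal E}\frac{c(\mathbf y)}L\le|\mathcal E^+|=\Big|\bigcup_{j\in\mathcal J}\mathcal A_j^+\Big|.$$

By Hall's theorem, applied with each index repeated $r$ times, there are disjoint $r$-element subsets of $\mathcal A_1^+,\dots,\mathcal A_N^+$. Since $Nr=|\mathcal T|$, they cover $\mathcal T$. This proves Property 3.

### B. Blind idempotent coding

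We now prove the lower bound in Property 1. We may assume that $\beta\triangleq1-4s_0/(nD)$ is positive, since the finitely many smaller $n$ are covered by the code with $r=1$ after enlarging $\kappa$.

Take an optimum mixture in (5) with at most $q+2$ terms, and put $\mathbf h_j=\lfloor\beta n\lambda_jQ_j\rfloor$ entrywise. As $\sum_j\mathbf h_j\le nP$, a vector in $\mathcal T$ can be split into partitions with these histograms, plus singleton partitions. Let $\mathcal O$ be its orbit.

Rounding changes each $H[\beta n\lambda_jQ_j]$ by $O(\log n)$. Indeed, $H[\mathbf h]=|\mathbf h|\log|\mathbf h|-\sum_vh_v\log h_v$, and each argument in this expression lies in $[0,n]$ and moves by at most $q$. Thus (3) and the monotonicity of $s_\star[\cdot]$ give, uniformly in $P$,

$$\log|\mathcal O|\ge nC_\star(P,D)-O(\log n),\qquad\frac1n\sum_js_\star[\mathbf h_j]\le\beta D=D-\frac{4s_0}n.\tag{9}$$

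Apply Property 3 to $\mathcal O$, at a further cost of $4\log n+O(1)$ bits. In each cell, associate with every $\mathbf y$ a vector $\tilde{\mathbf y}$ in the corresponding copy of $\mathcal O$ that differs from $\mathbf y$ in at most two positions. For two elements of the cell,

$$s(\mathbf y,\mathbf y')\le s(\tilde{\mathbf y},\tilde{\mathbf y}')+4s_0/n.\tag{10}$$

For $\star=\max$, it follows from (4), (9) and (10) that $\Delta^{(t)}_{\max}\le D$ for all $t$.

For $\star={\rm av}$, let $\mathbf Y,\mathbf Y'$ be independent and uniform on a cell, and let $\mu_i$ be the pmf of $\tilde Y_i$. The sum of the $\mu_i$ over the positions of partition $j$ of the copy is $\mathbf h_j$. By superadditivity,

$$\mathrm E\,s(\tilde{\mathbf Y},\tilde{\mathbf Y}')=\frac1n\sum_is_{\rm av}(\mu_i)\le\frac1n\sum_js_{\rm av}[\mathbf h_j].$$

Together with (9) and (10), this gives $\Delta_{\rm av}^{(t)}\le D$ for all $t$. The proof of Property 1 is complete.

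*Example 1:* For a binary host there is only one support-induced partitioning with nonzero rate, so the blind method of [1] cannot adapt to a constraint. Let the fraction of ones be $a\le1/2$, and use Hamming distance. Then $s_{\max}(Q)=2\min\{Q(0),Q(1)\}$, and $C_{\max}(P,D)=h(D/2)$ for $D\le2a$. The upper bound is Jensen's inequality, and it is attained by mixing Bernoulli pmfs with parameters $D/2$ and $1-D/2$. By Property 1, this whole curve is achievable blindly.

## VII. Squared Euclidean Distance

### A. Integer hosts

Let $\mathcal V\subset\mathbb Z$ and $s(u,v)=(u-v)^2$. Since $s_{\rm av}(Q)=2\,\mathrm{Var}(Q)$, we have

$$C_{\rm av}(P,D)=H(P)-R_P(D/2),$$

where $R_P$ is the quadratic rate-distortion function of $P$ with real reproduction alphabet.

To obtain expressions that do not depend on the host, we use the generating functions of the squares and of the triangular numbers,

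$$\theta_\square(\tau)=\sum_{z\in\mathbb Z}\tau^{z^2},\qquad\theta_\triangle(\tau)=\sum_{j\ge0}\tau^{j(j+1)/2}=\sum_{z\in\mathbb Z}\tau^{z(2z-1)}.$$

For either subscript and $a>0$, define $g(a)\triangleq\min_{0<\tau<1}\{\log\theta(\tau)-a\log\tau\}$. By the maximum entropy principle, $g_\square(a)$ and $g_\triangle(a)$ are the largest entropies of an integer variable $Z$ with $\mathrm E\,Z^2\le a$ and with $\mathrm E\,Z(2Z-1)\le a$, respectively.

**Property 4 (Slowly varying histograms).** *For every finitely supported pmf $P$ on $\mathbb Z$, squared error, and $D>0$,*

$$C_1(P,D)\le g_\square(D),\qquad C_{\rm av}(P,D)\le g_\square(D/2),\qquad C_{\max}(P,D)\le g_\triangle(D/2).\tag{11}$$

*For fixed $D$, all three gaps tend to zero as $\eta\triangleq\sum_v|P(v+1)-P(v)|\to0$.*

*1) Upper bounds:* The first bound is immediate from (2) and $H(Y|X)\le H(Y-X)$.

For the second, let $Q$ have mean $a$. By Poisson summation, $\sum_z\tau^{(z-a)^2}$ is a cosine series in $a$ with positive coefficients, so it is at most $\theta_\square(\tau)$. Gibbs' inequality then gives

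$$H(Q)\le\log\theta_\square(\tau)-\tfrac12s_{\rm av}(Q)\log\tau.$$

It remains to average over the mixture in (5) and to minimize over $\tau$.

For the third, sort the probabilities of $Q$ as $Q_{(0)}\ge Q_{(1)}\ge\cdots$. We claim that

$$s_{\max}(Q)\ge\sum_{j\ge0}j(j+1)\,Q_{(j)}.\tag{12}$$

If $Q$ is uniform on $l$ integers, reversing their order gives

$$s_{\max}(Q)\ge\frac1l\sum_{i=1}^l(l+1-2i)^2=\frac{l^2-1}3=\frac1l\sum_{j=0}^{l-1}j(j+1).$$

A general $Q$ is a mixture, over $l$, of the uniform pmfs on its $l$ most likely symbols. Hence (12) follows from the concavity of $s_{\max}$. Gibbs' inequality now gives $H(Q)\le\log\theta_\triangle(\tau)-\frac12s_{\max}(Q)\log\tau$, and we conclude as before.

*2) Tightness:* For the bound in question, take the maximum entropy pmf and move all its mass outside $[-b,b]$ to zero. The resulting pmf $Q$ still meets the moment constraint, and $H(Q)$ tends to the bound as $b\to\infty$.

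In the second case, $s_{\rm av}(Q)\le2\,\mathrm E\,Z^2\le D$. In the third, $s_{\max}(Q)\le D$, because integers satisfy

$$(u-v)^2\le(u-v)^2+(u+v)(u+v-1)=u(2u-1)+v(2v-1).\tag{13}$$

Let $\lambda_u=\min_{|z|\le b}P(u+z)$. Then $\sum_u\lambda_u\ge1-2b\eta$, and $\sum_u\lambda_uQ(v-u)\le P(v)$ for all $v$. So $P$ is a mixture of translates of $Q$, with weights $\lambda_u$, and of point masses. This gives $C_\star(P,D)\ge(1-2b\eta)H(Q)$.

For $C_1$, give each pair $u\ne v$ the probability $Q(v-u)\min\{P(u),P(v)\}$, and complete the marginals to $P$ on the diagonal. Here $Q$ is symmetric, so this is a symmetric coupling with distortion at most $D$. Its row $u$ dominates $\lambda_uQ(\cdot-u)$, so the monotonicity of $H[\cdot]$ gives the same lower bound. Letting $\eta\to0$ and then $b\to\infty$ proves Property 4.

*3) Large distortion:* Since $z(2z-1)=2(z-\frac14)^2-\frac18$, both maximum entropy pmfs are discrete Gaussians. As $D\to\infty$, the three bounds in (11) are, up to $o(1)$,

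$$\tfrac12\log(2\pi eD),\qquad\tfrac12\log(2\pi eD/2),\qquad\tfrac12\log(2\pi eD/4).$$

For slowly varying histograms and large $D$, rewritability therefore costs half a bit per element under an average constraint and one bit under a maximum constraint. It was shown in [1] that the maximum watermark power of a partitioning is at most twice the average. We now see that, in this regime, the factor of two separating the two criteria cannot be reduced by any rewritable code.

*4) Geometry:* Inequalities (6) and (11) have a consequence that does not involve types. If nonempty $\mathcal A,\mathcal B\subset\mathbb Z^n$ satisfy $\|\mathbf a-\mathbf b\|^2\le nD$ for all $\mathbf a\in\mathcal A$ and $\mathbf b\in\mathcal B$, then both sets are finite and

$$|\mathcal A||\mathcal B|\le2^{2n\,g_\triangle(D/2)}.$$

The exponent is sharp for every fixed $D>0$. By (13), the set $\{\mathbf z\in\mathbb Z^n:\sum_iz_i(2z_i-1)\le nD/2\}$ has squared diameter at most $nD$, and counting types shows that it has $2^{ng_\triangle(D/2)-o(n)}$ elements. This set is a Euclidean ball centered at $(\frac14,\dots,\frac14)$.

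### B. Vector-valued hosts

Squared Euclidean distance satisfies (N) in every dimension, so the average case of Property 1 holds for vector-valued symbols. The maximum case does not.

**Property 5 (Failure for vector symbols).** *There are a finite alphabet of integer vectors and a level $D>0$ such that, for squared Euclidean distance, uniform $P$ and infinitely many $n$, some keyless perfect code has $\Delta_{\max}^{(t)}\le D$ for all $t$ and rate greater than $C_{\max}(P,D)+0.15$. Such a code outperforms every partitioning.*

*1) Alphabet:* Let $\ell$ be a large integer. A symbol is a pair $(a,\mathbf z)$ with label $a\in\mathbb Z_5$ and $\mathbf z\in\{\pm1\}^{3\ell}$. It is represented in $\mathbb Z^{25\ell}$ by two groups of five blocks, each group indexed by $\mathbb Z_5$.

- In the first group the blocks have length $3\ell$. Block $a$ equals $\mathbf z$ and the others are zero.
- In the second group the blocks have length $2\ell$. Blocks $a$ and $a+2$ are all ones and the others are zero.

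The squared distance between $(a,\mathbf z)$ and $(a',\mathbf z')$ is then

$$\begin{cases}\|\mathbf z-\mathbf z'\|^2\le12\ell,&a=a',\\14\ell,&a-a'=\pm1,\\10\ell,&a-a'=\pm2.\end{cases}$$

We take $D=12\ell$.

*2) Code:* Following [18], let $\mathcal G$ be the set of pairs of symbols with labels of the form $(a,2a)$. Then $|\mathcal G|=5\cdot2^{6\ell}$, and both marginals of the uniform pmf on $\mathcal G$ equal $P$. Two elements of $\mathcal G$ have total squared distance at most $24\ell$, because doubling exchanges the differences $\pm1$ and $\pm2$.

Let $n$ be a multiple of $2|\mathcal G|$. Let $\mathcal A\subseteq\mathcal T$ consist of the concatenations of $n/2$ pairs that use every element of $\mathcal G$ equally often and begin with three prescribed distinct pairs. Distortions within $\mathcal A$ are at most $D-72\ell/n$, while $4s_0=56\ell$. Property 3 and (10) therefore give codes with maximum drift at most $D$ and rate at least $3\ell+\frac12\log5-o(1)$ as $n\to\infty$.

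*3) Partitionings:* Let $X=(A,\mathbf Z)$ and $U$ be feasible in (5). We will show that $H(X|U)\le3\ell+1+o(1)$ as $\ell\to\infty$, so we may assume that $H(X|U)\ge3\ell$. Put $\epsilon_{a,u}=3\ell-H(\mathbf Z|A=a,U=u)$. Then $\mathrm E\,\epsilon_{A,U}\le H(A|U)\le\log5$.

Let $\beta_u$ be the third largest probability of a label given $U=u$. Among any three labels, two differ by $\pm1$. Couple $P_{X|U=u}$ with itself by exchanging mass $\beta_u$ in each direction between two such labels among the three most likely. Couple the remaining mass of each label with itself as in (14) of the Appendix. This gives

$$s_{\max}(P_{X|U=u})\ge12\ell+4\ell\beta_u-4\sum_a\Pr\{A=a|U=u\}\sqrt{6\ell\,\epsilon_{a,u}\ln2}.$$

The mean of the left-hand side is at most $12\ell$, so Jensen's inequality yields $\mathrm E\,\beta_U\le\sqrt{6\ln5/\ell}$.

The probability that $A$ is not one of the two most likely labels given $U$ is at most $3\,\mathrm E\,\beta_U$, which tends to zero. Conditioning on whether this event occurs gives $H(A|U)\le1+o(1)$. Hence $C_{\max}(P,D)\le3\ell+1+o(1)$. Since $\frac12\log5-1>0.16$, Property 5 follows by fixing $\ell$ large enough.

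## VIII. Numerical Results

Table I evaluates (1) and (11). By Properties 1 and 4, its last two columns are the optimum rates of rewritable codes for long integer hosts with slowly varying histograms.

**Table I.** Rates in bits per host element, for squared error.

| $D$ | One embedding, $g_\square(D)$ | Bound $\rho_u$ of [1] | Average drift, $g_\square(D/2)$ | Maximum drift, $g_\triangle(D/2)$ |
|---|---|---|---|---|
| 1/2 | 1.55 | 1.25 | 1.06 | 0.84 |
| 1 | 2.05 | 1.66 | 1.55 | 1.21 |
| 4 | 3.05 | 2.58 | 2.55 | 2.09 |

The static partitioning of [1] into pairs of adjacent values has rate close to 1 and average distortion close to $1/2$ on such hosts. It was reported there to lie 20% below $\rho_u$. The table shows that it is within about 6% of the best possible rate of any code that is overwritten under the same average constraint.

## IX. Concluding Remarks

For scalar squared error, Hamming distance and the other distortions covered by Property 1, the best rate of partitioned permutation coding is the capacity of perfect steganography with overwriting. The whole loss with respect to a single embedding is incurred at the second generation. Blind decoding, exact perfection and unlimited further generations cost only $O(\log n)$ additional bits.

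Two limitations remain. The cells in Property 3 come from random choice and Hall's theorem, and we do not give an efficient encoder comparable to the arithmetic coder of [1]. Also, we have not determined the capacity under a maximum drift constraint for general vector alphabets, where Property 5 shows that zero-error codes can outperform partitionings.

## Appendix

We first verify (8), by the argument of [17]. Let $b=|\mathcal E^+\setminus\mathcal E|$. Every transposition $\sigma$ satisfies $|\sigma\mathcal E\setminus\mathcal E|\le b$. For any two permutations,

$$|\sigma\sigma'\mathcal E\setminus\mathcal E|\le|\sigma\sigma'\mathcal E\setminus\sigma\mathcal E|+|\sigma\mathcal E\setminus\mathcal E|=|\sigma'\mathcal E\setminus\mathcal E|+|\sigma\mathcal E\setminus\mathcal E|.$$

Every permutation is a product of fewer than $n$ transpositions, so $|\sigma\mathcal E\setminus\mathcal E|\le nb$ for all $\sigma$. The mean of the left-hand side over uniform $\sigma$ is $|\mathcal E||\mathcal T\setminus\mathcal E|/|\mathcal T|$, which is at least $\frac12\min\{|\mathcal E|,|\mathcal T\setminus\mathcal E|\}$. This gives (8).

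Next, let $\mathbf Z$ take values in $\{\pm1\}^l$ and have entropy $l-\epsilon$. Marton's inequality [15] states that $\mathbf Z$ can be coupled with a uniform vector so that the expected number of differing entries is at most $\sqrt{l\epsilon\ln2/2}$. The same holds for $-\mathbf Z$. Joining the two couplings through the uniform vector gives $\mathbf Z'$, distributed as $\mathbf Z$, such that $\mathbf Z$ and $-\mathbf Z'$ differ in at most $\sqrt{2l\epsilon\ln2}$ entries on average. Therefore

$$\mathrm E\|\mathbf Z-\mathbf Z'\|^2\ge4l-4\sqrt{2l\epsilon\ln2}.\tag{14}$$
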